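# The Complexity of Approximating Nonconcave Continuous-Time Quadratic Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time quadratic fractional programming problem (CQFP) with no semidefiniteness assumption on either quadratic form. The constraint matrices are fixed and satisfy the usual sign conditions, the other data are bounded and Lipschitz, and the denominator is bounded below by a positive constant. Let $r\ge1$ be the rank of the matrix in the integral term of the constraints. We compute the optimal value within $\epsilon$ in time $\epsilon^{-(r+3)}$, up to constant and logarithmic factors, and a feasible $\epsilon$-optimal solution in the same expected time. Under the Strong Exponential Time Hypothesis, no deterministic algorithm for the value has an exponent below $r-1$, even when the denominator is constant and the numerator contains a single square. The method uses a state grid of width about $\epsilon$, whereas the classical error bound for dynamic programming requires width $\epsilon^2$. It also applies to switched systems with Lipschitz vector fields.

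*Mathematics Subject Classification*: 90C20, 90C32, 90C60, 49M25.

*Key words and phrases*: Continuous-time fractional programming, Nonconcave quadratic objective, Curse of dimensionality, Approximation algorithm, Conditional lower bound.

## 1. INTRODUCTION

This article concerns the maximization of a ratio of two quadratic integrals under the constraints of Bellman's bottleneck problem [5]. We call it the problem (CQFP) and state it in Section 2. For linear objectives, the duality theory goes back to Tyndall [21] and Levinson [16]. Shindin and Weiss [20] gave a simplex-type method for a related linear class, and Ahmadi and El Khadir [2] studied polynomial solutions under semidefinite constraints. Wen, Lur and Lu [24] treated concave quadratic objectives. Lur, Ho, Lu and Wen [17] combined that work with the parametric method and showed how to choose in advance a discretization of (CQFP) that meets a given tolerance.

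All of these methods rely on convexity. In [17] the numerator is concave and the denominator is convex, which excludes increasing returns to scale. We ask what a prescribed tolerance $\epsilon$ costs when these assumptions are dropped. A finite quadratic program remains easy if its dimension is fixed, and it has a fully polynomial approximation scheme if boundedly many eigenvalues have the wrong sign [22].

In continuous time the general tool is dynamic programming, on a state space whose dimension is the rank $r$ of the matrix $K$ in the constraints. For Lipschitz data, the Crandall–Lions bound for monotone schemes is the square root of the mesh width [8], which calls for $\epsilon^{-2r}$ nodes. Semi-Lagrangian and max-plus schemes [11, 3] commit a projection error at every time step. The bounds that we know for them also give a coefficient of $r$ greater than one, unless more regularity, such as semiconcavity, is assumed. Related complexity results concern discrete-time stochastic control [7] and polynomial programs of bounded treewidth [6, 10].

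We determine the exponent up to an additive constant, with a conditional lower bound. For fixed constraint matrices, Lipschitz data and a denominator bounded away from zero, Theorem 5.2 gives the exponent $r+3$. Theorem 6.1 excludes every exponent below $r-1$ under the Strong Exponential Time Hypothesis (SETH). The hidden constants depend on the matrices and may be exponential in their size. The upper bound comes from a theorem on general Lipschitz control problems, which appears to be new as well.

The main idea is to impose the Hamilton–Jacobi inequality on a trigonometric polynomial at grid points only. The inequality may fail between these points, but one convolution with a positive kernel restores it everywhere, up to an error proportional to the mesh width. This error is paid once, rather than at each time step.

Several ingredients are borrowed:

- The convex dual of a control problem is classical [23], and its polynomial approximations are studied in [15, 13].
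- Smoothing of one-sided solutions is familiar from Krylov [14].
- Our solver combines Nesterov's smoothing [18], the Frank–Wolfe method [12], and preconditioning in the manner of Sherman [19].
- Controls are recovered by a discrete form of the superposition principle [4].
- The lower bound rests on a theorem of Abboud, Bringmann, Hermelin and Shabtay [1].

Section 2 turns the parametric problems into control problems without state constraints. Section 3 introduces their convex discretization, and Section 4 solves it. Section 5 recovers feasible solutions and gives the computational procedure. The lower bound is proved in Section 6, and Section 7 concludes.

## 2. PARAMETRIC PROBLEMS AND EXACT PENALIZATION

After rescaling time to $[0,1]$, the problem is

$$
\text{(CQFP)}\quad\text{maximize}\quad \varphi(x)=\frac{\mu+\int_0^1\{\frac12x^\top D(t)x+f(t)^\top x\}\,dt}{\xi+\int_0^1\{\frac12x^\top E(t)x+h(t)^\top x\}\,dt}
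$$

$$
\text{subject to}\quad Bx(t)\le g(t)+\int_0^tKx(s)\,ds\ \text{ for all }t,\qquad x\in L^\infty([0,1],\mathbb R^q_+).
$$

We assume the following, for a given constant $\Lambda\ge1$.

- **(H1)** $B$ and $K$ are fixed nonnegative rational $p\times q$ matrices, $B$ has no zero column, and $r=\operatorname{rank}K\ge1$.
- **(H2)** $D(t)$ and $E(t)$ are symmetric and $g\ge0$. The numbers $\mu,\xi$ and all entries of $D,E,f,g,h$ are bounded by $\Lambda$, and these entries are $\Lambda$-Lipschitz.
- **(H3)** The denominator is at least $1/\Lambda$ on the feasible set.

The supremum is denoted by $V(\mathrm{CQFP})$. We write $|\cdot|$ for the maximum norm and $\mathbf 1$ for a vector of ones. The letter $C$ denotes computable constants that depend only on the fixed parameters, here $B,K,\Lambda$. The notation $\tilde O$ hides such constants and powers of $\log(1/\epsilon)$. Time is counted in bit operations with random access. Evaluating the data to $O(\log(1/\epsilon))$ digits is assumed to take time $\tilde O(1)$.

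**Remark 2.1.** Nonconcave programs already arise in [17], where a matrix function is replaced on each subinterval by its entrywise minimum. Take $D(t)=-ww^\top$ with $w=(1,t,1-t)^\top$. On $[t_1,t_2]$, the Schur complement of the first entry in the minimum matrix has zero diagonal. Its off-diagonal entry is $t_2(1-t_1)-\max_{[t_1,t_2]} t(1-t)>0$. The discrete matrix is therefore indefinite on every subinterval.

Let $\sigma$ be the least positive entry of $B$ and $\nu$ the largest row sum of $K$. A feasible $x$ satisfies $\sigma|x(t)|\le\Lambda+\nu\int_0^t|x|$. By Gronwall's inequality, its values lie in $[0,X]^q$ for an integer constant $X$. Hence $|\varphi(x)|\le\lambda_0$ for an integer constant $\lambda_0$. For $|\lambda|\le\lambda_0$, put $\Theta=D-\lambda E$, $a=f-\lambda h$ and

$$
\varphi_\lambda(x)=\mu-\lambda\xi+\int_0^1\{\tfrac12x^\top\Theta x+a^\top x\}\,dt .
$$

Let $\mathcal F(\lambda)$ be the supremum of $\varphi_\lambda$ over the feasible set.

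**Lemma 2.1.** *There is an integer constant $C_0\ge1$ with the following property. Let $x:[0,1]\to[0,X]^q$ and $e\ge0$ be bounded and measurable, with $Bx(t)\le g(t)+\int_0^tKx+e(t)\mathbf 1$ for all $t$. Then there is a feasible $x'$ with*

$$
\varphi_\lambda(x')\ge\varphi_\lambda(x)-C_0\|e\|_1 .
$$

*If $x$ and $e$ are rational step functions, then $x'$ is an explicit rational step function.*

*Proof.* Choose an integer $k\ge4\nu/\sigma$ and put $\phi(t)=2\nu\sigma^{-2}2^{\lfloor kt\rfloor}$. Since $\int_0^t\phi\le2\phi(t)/k$, we have $\sigma\phi(t)\ge\nu/\sigma+\nu\int_0^t\phi$. Thus $\gamma=e/\sigma+\|e\|_1\phi$ satisfies $\sigma\gamma(t)\ge e(t)+\nu\int_0^t\gamma$.

Set $x'=(x-\gamma\mathbf 1)_+$, and fix a row $i$ and a time $t$. If $(Bx'(t))_i=0$, the constraint holds because $g,K\ge0$. Otherwise some $j$ has $B_{ij}>0$ and $x_j'(t)=x_j(t)-\gamma(t)$, and so

$$
(Bx'(t))_i\le(Bx(t))_i-\sigma\gamma(t)\le g_i(t)+\int_0^t\{(Kx)_i-\nu\gamma\}\le g_i(t)+\int_0^t(Kx')_i .
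$$

Finally, $\|x-x'\|_1\le C\|e\|_1$, and $\varphi_\lambda$ is Lipschitz in the $L^1$ norm on functions with values in $[0,X]^q$. ∎

We now introduce a more general problem. Let $d=r+1$, and let $\mathbb T=(\mathbb R/2\mathbb Z)^d$, with points $z=(t,y)$. Given an initial point $z^0=(0,y^0)$, consider

$$
\text{(LC)}\quad\text{maximize}\quad\int_0^1L(z(t),u(t))\,dt,\qquad z(t)=z^0+\int_0^tb(u(s))\,ds,
$$

over measurable controls with values in a compact subset $\mathcal A$ of a Euclidean space. Its fixed parameters are $r$ and the integers $\Lambda_0,\kappa\ge1$ in the following conditions.

- **(A1)** $b(u)=(1,v(u))$, where $v$ is affine and $|v|\le1$ on $\mathcal A$. The function $L$ is continuous and $\Lambda_0$-Lipschitz in $z$, and $-\Lambda_0\le L\le0$.
- **(A2)** For each rational $z$ there are at most $\kappa$ compact convex subsets of $\mathcal A$, called *pieces*, on each of which $L(z,\cdot)$ is concave. For every $P\in\mathbb R^d$, some piece contains a maximizer of $L(z,u)+P\cdot b(u)$ over $\mathcal A$.
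- **(A3)** For rational arguments with $O(\log(1/\epsilon))$ digits, time $\tilde O(1)$ suffices to evaluate $L$ and $b$, to list the pieces, and to maximize $L(z,u)+P\cdot b(u)-\frac\delta2\|b(u)\|_2^2$ over a piece, for given $\delta>0$.

**Proposition 2.1.** *Let $\lambda$ be rational with $O(\log(1/\epsilon))$ digits and $|\lambda|\le\lambda_0$. There is a problem (LC) with $z^0=0$ that satisfies (A1)–(A3), with $\Lambda_0,\kappa\le C$, whose value plus a known number is within $C\epsilon$ of $\mathcal F(\lambda)$. An $\epsilon$-optimal rational step control yields a feasible step function $x'$ with $\varphi_\lambda(x')\ge\mathcal F(\lambda)-C\epsilon$.*

*Proof.* Write $K=AK_0$, where $K_0$ consists of $r$ independent rows of $K$, scaled so that $v(x)=K_0x\in[0,1]^r$ on $\mathcal A=[0,X]^q$. For $(t,y)\in[0,1]^d$, set

$$
L(t,y,x)=\tfrac12x^\top\Theta(t)x+a(t)^\top x-C_0\max\Big\{0,\ \max_i\,(Bx-g(t)-Ay)_i\Big\}.
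$$

Extend $L$ to be even and 2-periodic in every coordinate of $z$. By Lemma 2.1, the value of (LC) is $\mathcal F(\lambda)-\mu+\lambda\xi$. Subtracting a constant from $L$ gives (A1).

Next replace $\Theta,a,g$ by rational piecewise linear interpolants with mesh and rounding error of order $\epsilon$. This changes $L$ by at most $C\epsilon$ and keeps its Lipschitz constant bounded. For a step control, the violation of the original constraints has a rational step majorant within $C\epsilon$, so Lemma 2.1 supplies $x'$.

To find the pieces, consider the polyhedron

$$
\{(x,e):x\in[0,X]^q,\ e\ge0,\ Bx-e\mathbf 1\le g(t)+Ay\}.
$$

Maximizing $L+P\cdot b$ amounts to maximizing $\frac12x^\top\Theta x$ plus an affine function over this polyhedron. At a maximizer, the quadratic form is negative semidefinite on the null space of the active constraints. Take all sets of constraints with this property, and project the corresponding nonempty faces to the $x$-space. This gives at most $2^{p+2q+1}$ pieces. Both the quadratic term and the penalty term are concave on each piece. The maximizations in (A3) are concave quadratic programs of fixed size. ∎

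## 3. A CONVEX DISCRETIZATION OF THE PROBLEM (LC)

Put $R=3\Lambda_0$ and $\psi(t,y)=-\Lambda_0\operatorname{dist}(t,1)$, with distance measured on the circle. For $z\in\mathbb T$, define

$$
\mathcal V(z)=\sup\Big\{\int_0^\tau L(z(s),u(s))\,ds+\psi(z(\tau))\Big\},
$$

where the supremum is over all $\tau\ge0$ and all trajectories starting at $z$.

**Lemma 3.1.** *The number $\mathcal V(0,y^0)$ is the value of (LC). The function $\mathcal V$ is $R$-Lipschitz, $\mathcal V\ge\psi$, and for every $u\in\mathcal A$,*

$$
L(z,u)+b(u)\cdot\nabla\mathcal V(z)\le0\quad\text{for almost every }z. \tag{1}
$$

*Proof.* The first coordinate reaches $1$ within time $2$, and $\psi=0$ there. Stopping later is no better, because $L,\psi\le0$. Thus we may take $\tau\le2$, and translating trajectories gives the Lipschitz constant $2\Lambda_0+\Lambda_0$.

Starting from $(0,y^0)$, it is also no better to stop before time $1$, because $L\ge-\Lambda_0$. This proves the first assertion. The choice $\tau=0$ gives $\mathcal V\ge\psi$. Finally,

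$$
\mathcal V(z)\ge\int_0^sL(z+s'b(u),u)\,ds'+\mathcal V(z+sb(u)),
$$

and letting $s\to0$ gives (1) at every point of differentiability. ∎

Let $M$ be a large power of $3$, and let $G\subset\mathbb T$ be the grid of spacing $2/M$. Let $\mathcal T$ be the space of real trigonometric polynomials in $e^{i\pi n\cdot z}$, $n\in\mathbb Z^d$, $|n|<M/2$. Every function on $G$ has a unique interpolant in $\mathcal T$. Integrals over $\mathbb T$ use the measure of total mass one.

We use the Jackson kernel (see [9])

$$
J(z)=c\prod_{j=1}^d\left(\frac{\sin(\pi lz_j/2)}{\sin(\pi z_j/2)}\right)^{4d+2},
$$

where $l$ is the largest integer with $(2d+1)(l-1)<M/2$, and $c$ is chosen so that $\int J=1$. Then $J\in\mathcal T$ and

$$
0\le J(z)\le C\prod_jM(1+M|z_j|)^{-4d-2}\quad\text{on }[-1,1]^d. \tag{2}
$$

It follows that

$$
\int|z|J\le C/M,\qquad\int_{|z|>M^{1/d-1}}J\le CM^{-4}. \tag{3}
$$

Averaging over $G$ integrates exactly every trigonometric polynomial of degree less than $M$ in each variable. Therefore

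$$
(J*U)(z)=M^{-d}\sum_{k\in G}J(z-k)\,U(k)\qquad(U\in\mathcal T). \tag{4}
$$

The weights in (4) are nonnegative and sum to one. The same weights apply to every partial derivative of $U$, and this is the property on which the method depends.

Fix a rational probability vector $\omega$ on the points of $G$ with first coordinate zero. For $U\in\mathcal T$, define

$$
\alpha(U)=\max_{k\in G}\{\psi(k)-U(k)\}+\max_{k\in G,\,u\in\mathcal A}\{L(k,u)+b(u)\cdot\nabla U(k)\},
$$

$$
\Phi(U)=\langle\omega,U\rangle+\alpha(U),
$$

where $\langle\cdot,\cdot\rangle$ denotes the sum of products over $G$. The function $\Phi$ is convex and does not change when a constant is added to $U$.

**Proposition 3.1.** *The following statements hold.*

(i) *There is a constant $C_1$ such that, for every $U\in\mathcal T$ and every $z^0=(0,y^0)$,*

$$
\mathcal V(z^0)\le\overline{\mathcal V}(z^0):=U(z^0)+\alpha(U)+C_1(1+\|\nabla U\|_\infty)/M .
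$$

(ii) *The function $U^*=J*\mathcal V\in\mathcal T$ satisfies $\|\nabla U^*\|_\infty\le R$ and $\Phi(U^*)\le\langle\omega,\mathcal V\rangle+C/M$.*

*Proof.* For part (i), let $\alpha_1,\alpha_2$ be the two maxima in $\alpha(U)$, and put $W=J*U$. By (2), the weights in (4) have first moment at most $C/M$ about $z$. Average the inequalities at the grid points with these weights. As $\psi$ and $L$ are Lipschitz, we obtain, for all $z$ and $u$,

$$
W(z)\ge\psi(z)-\alpha_1-C/M,\qquad L(z,u)+b(u)\cdot\nabla W(z)\le\alpha_2+C/M .
$$

Integrate the second inequality along a trajectory from $z^0$, and apply the first at $z(1)$, where $\psi=0$. The payoff is at most $W(z^0)+\alpha(U)+C/M$. Also $|W-U|\le C\|\nabla U\|_\infty/M$ by (3).

For part (ii), the gradient bound follows from Lemma 3.1, and $|U^*-\mathcal V|\le C/M$ by (3). In particular $\psi-U^*\le C/M$. Convolving (1) with $J$ gives $L+b\cdot\nabla U^*\le C/M$. ∎

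## 4. LOWER AND UPPER BOUNDS FOR THE OPTIMAL VALUE

The function $\Phi$ has $M^d$ variables. A general convex programming algorithm would multiply the exponent $d$ by a constant greater than one. We need an iteration whose steps take nearly linear time and whose length is $\tilde O(M^2)$ in every dimension.

Identify a field $Y:G\to\mathbb R^d$ with its interpolant. Define $\mathcal IY\in\mathcal T$ to have mean zero and Fourier coefficients

$$
\widehat{\mathcal IY}(n)=\frac{n\cdot\widehat Y(n)}{i\pi\|n\|_2^2}\qquad(n\ne0).
$$

Then $\mathcal I\nabla U-U$ is constant for every $U\in\mathcal T$.

**Lemma 4.1.** *With $\Gamma=C(\log M)^{2d}$, we have $\|\mathcal IY\|_\infty+\|\nabla\mathcal IY\|_\infty\le\Gamma\max_G|Y|$.*

*Proof.* The Fourier multipliers involved are constant multiples of $n_j/\|n\|_2^2$ and $n_jn_l/\|n\|_2^2$. Divide each frequency axis into $\{0\}$ and signed dyadic intervals. This gives $O((\log M)^d)$ boxes. On any box other than $\{0\}$, mixed differences of order $s\le d$ are $O(|n|^{-s})$, and the side lengths are $O(|n|)$. Summation by parts therefore expresses the multiplier on that box as a combination of indicators of subboxes, with coefficients of total absolute value $O(1)$.

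The kernel of such an indicator is a product of Dirichlet kernels, each bounded by $\min(M,C/|z_j|)$. Its average absolute value over any translate of $G$ is $O((\log M)^d)$. Multiplying the two counts proves the lemma. ∎

Let $\mathcal Y=\{Y:\max_G|Y|\le R\}$. Let $i$ range over the pairs $(k_i,F_i)$ of a grid point and one of its pieces. A *certificate* consists of a probability vector $(\rho_i)$, controls $u_i\in F_i$, and a probability vector $\chi$ on $G$. Its *residual* $\zeta:G\to\mathbb R^d$ is defined by

$$
\langle\zeta,Y\rangle=\langle\omega-\chi,\mathcal IY\rangle+\sum_i\rho_i\,b(u_i)\cdot\nabla\mathcal IY(k_i)\quad\text{for all }Y, \tag{5}
$$

and its *value* is

$$
\Psi=\sum_i\rho_iL(k_i,u_i)+\langle\chi,\psi\rangle-R\|\zeta\|_1 .
$$

Here $\|\zeta\|_1$ is the sum of the absolute values of all entries. A maximum is at least an average, so $\Psi\le\Phi(\mathcal IY)$ for all $Y\in\mathcal Y$. Taking $Y=\nabla U^*$ gives

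$$
\Psi\le\langle\omega,\mathcal V\rangle+C/M. \tag{6}
$$

Put $\delta=1/M$ and $\operatorname{smax}_jc_j=\delta\log\sum_je^{c_j/\delta}$. Define

$$
H_i(P)=\max_{u\in F_i}\{L(k_i,u)+P\cdot b(u)-\tfrac\delta2\|b(u)\|_2^2\}.
$$

With $U=\mathcal IY$, set

$$
\Phi_\delta(Y)=\langle\omega,U\rangle+\operatorname{smax}_k\{\psi(k)-U(k)\}+\operatorname{smax}_iH_i(\nabla U(k_i)).
$$

The *certificate at $Y$* consists of maximizers $u_i$ for $H_i(\nabla U(k_i))$, together with the normalized exponential weights $\chi$ and $\rho$ of the two soft maxima.

**Subroutine for the bounds.** Let $\gamma=\delta^2/(C_2\Gamma^2)$, where $C_2$ is a sufficiently large constant.

- **Step 1.1.** Set $Y=0$.
- **Step 1.2.** Compute the certificate at $Y$, its residual $\zeta$, and $\mathrm{gap}=\langle\zeta,Y\rangle+R\|\zeta\|_1$.
-  **Step 1.3.** If $\mathrm{gap}\le\delta$, return $U=\mathcal IY$ and the certificate. Otherwise replace $Y$ by $(1-\gamma)Y-\gamma R\operatorname{sign}\zeta$ and go to Step 1.2.

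**Proposition 4.1.** *The subroutine takes time $M^{d+2}(\log M)^{O(1)}$. Its output satisfies*

$$
\Psi-C/M\le\langle\omega,\mathcal V\rangle\le\langle\omega,\overline{\mathcal V}\rangle\le\Psi+C\Gamma/M. \tag{7}
$$

*Proof.* Concavity on $F_i$ shows that the objective defining $H_i(P)$ lies at least $\frac\delta2\|b(u)-b(u_i)\|_2^2$ below its maximum. Hence

$$
0\le H_i(P+P')-H_i(P)-P'\cdot b(u_i)\le\|P'\|_2^2/(2\delta).
$$

The soft maximum is convex and monotone, and it commutes with adding constants. Its second derivative in a direction $c$ is at most $|c|^2/\delta$. By Lemma 4.1, $\Phi_\delta$ is thus convex with gradient $\zeta$, and

$$
\Phi_\delta(Y+Y')\le\Phi_\delta(Y)+\langle\zeta,Y'\rangle+C\Gamma^2\delta^{-1}\max_G|Y'|^2. \tag{8}
$$

All iterates lie in $\mathcal Y$. Let $\mathcal E=\Phi_\delta(Y)-\min_{\mathcal Y}\Phi_\delta$. Convexity gives $\mathcal E\le\mathrm{gap}$. If $\mathrm{gap}>\delta$, then (8) shows that the next step decreases $\mathcal E$ by at least

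$$
\gamma\,\mathrm{gap}-C\Gamma^2\gamma^2/\delta\ge\tfrac\gamma2\max(\mathcal E,\delta).
$$

By (A2), $\Phi(\mathcal IY)\le\Phi_\delta(Y)+C\delta$. Together with Proposition 3.1(i), this shows that initially $\mathcal E\le C$. The subroutine therefore stops after $O(\gamma^{-1}\log M)$ steps. Each step uses $O(M^d)$ of the operations in (A3) and a bounded number of fast Fourier transforms.

It suffices to carry $O(\log M)$ digits. Indeed, the vectors $b(u_i)$, the exponential weights and the residual depend on $Y$ with Lipschitz constants polynomial in $M$. Their errors can be made smaller than any fixed power of $1/M$, so that half of the above decrease is retained at every step.

A soft maximum exceeds the corresponding weighted average by $\delta$ times the entropy of the weights. At termination, therefore,

$$
\Phi(U)\le\Phi_\delta(Y)+C\delta\le\Psi+\mathrm{gap}+C\delta\log M\le\Psi+C\Gamma/M .
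$$

Since $\|\nabla U\|_\infty\le\Gamma R$, Proposition 3.1(i) and (6) give (7). ∎

## 5. APPROXIMATE SOLUTIONS TO (CQFP)

A certificate defines an almost conserved flow on a very fine lattice. We sample one path of this flow without constructing the lattice.

**Lemma 5.1.** *Consider a finite directed multigraph with edge weights $w_e\ge0$. On its vertices, let $s$ be a probability vector and $s'$ a nonnegative vector. Write $\mathrm{in}$ and $\mathrm{out}$ for the total incoming and outgoing weights, and put*

$$
\beta=(s+\mathrm{in}-\mathrm{out}-s')_+,\qquad N=\mathrm{out}+s'+\beta .
$$

*Start a walk with distribution $s$. At $z$, take each outgoing edge $e$ with probability $w_e/N(z)$, and otherwise stop. Then $e$ is traversed at most $w_e$ times in expectation, and the probability of stopping at $z$ is at most $s'(z)+\beta(z)$.*

*Proof.* We have $N\ge s+\mathrm{in}$, so no vertex with $N=0$ is reached. Let $n_j(z)$ be the expected number of visits to $z$ up to step $j$. Then $n_0=s\le N$, and $n_j\le N$ implies $n_{j+1}\le s+\mathrm{in}\le N$. Both assertions follow. ∎

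**Proposition 5.1.** *Given the output of the subroutine and a point $z^0$ in the support of $\omega$, one can sample a control that is constant on $M^3$ equal subintervals. Its payoff $\underline{\mathcal V}(z^0)$ satisfies*

$$
\sum_{z^0}\omega(z^0)\,\mathbb E\,\underline{\mathcal V}(z^0)\ge\Psi-C/M. \tag{9}
$$

*The expected time, averaged over $\omega$, is $M^4(\log M)^{O(1)}$.*

*Proof.* A *move* $a$ has a location $k_a\in G$, a mass $\rho_a$ and a velocity $b_a$. The *ordinary* moves are $(k_i,\rho_i,b(u_i))$. For each nonzero entry $\zeta_j(k)$, add a *correcting* move at $k$, with mass $|\zeta_j(k)|$ and velocity $-\operatorname{sign}\zeta_j(k)$ times the $j$th unit vector.

Since $R\|\zeta\|_1\le-\Psi\le C$, the total mass is bounded. Substituting $Y=\nabla U'$ in (5) gives

$$
\langle\omega-\chi,U'\rangle+\sum_a\rho_a\,b_a\cdot\nabla U'(k_a)=0\qquad(U'\in\mathcal T). \tag{10}
$$

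*The graph.* Put $\Delta=M^{-3}$, and let $Z\subset\mathbb T$ be the lattice of spacing $M^{-5}$. It contains $G$, and $J_Z=J/\#Z$ is a probability vector on it. Round the values of $J$ to nonnegative rationals, set them to zero for $|z|>M^{1/d-1}$, and normalize. By (2), the resulting probability vector $J^\circ$ satisfies

$$
\|J^\circ-J_Z\|_1\le CM^{-4},\qquad\sum_z|z|J^\circ(z)\le C/M. \tag{11}
$$

Let $d_a$ be a lattice vector within $M^{-5}$ of $\Delta b_a$. For every $z\in Z$ and every move $a$, introduce an edge $z\to z+d_a$ of weight $\rho_aJ^\circ(z-k_a)/\Delta$. Set

$$
s(z)=\sum_k\omega(k)J^\circ(z-k),\qquad s'(z)=\sum_k\chi(k)J^\circ(z-k).
$$

We claim that

$$
\|s+\mathrm{in}-\mathrm{out}-s'\|_1\le C/M. \tag{12}
$$

By (11), replacing $J^\circ$ by $J_Z$ changes the left side by at most $CM^{-4}/\Delta=C/M$. After this replacement, (10) with $U'=J(z-\cdot)$ shows that the imbalance at $z$ equals

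$$
\frac1{\Delta\,\#Z}\sum_a\rho_a\{J(z-k_a-d_a)-J(z-k_a)+\Delta b_a\cdot\nabla J(z-k_a)\}.
$$

Bernstein's inequality states that $\|\partial_jU'\|_{L^1}\le CM\|U'\|_{L^1}$ for $U'\in\mathcal T$ [9]. Comparing sums with integrals one coordinate at a time, it also bounds the average of $|U'|$ over any translate of $Z$ by $C\|U'\|_{L^1}$. Taylor's formula now bounds the total imbalance by

$$
C\Delta^{-1}(\Delta^2M^2+M^{-5}M)\le C/M .
$$

Storing $\zeta$ to $O(\log M)$ digits adds a smaller error. This proves (12).

*The reward of the walk.* Apply Lemma 5.1. Give an ordinary edge from $z$ the reward $\Delta L(z,u_i)$, a correcting edge the reward $-\Delta R$, and a stop at $z$ the reward $\psi(z)$. All rewards are nonpositive, so the upper bounds of the lemma give a lower bound for their expected sum. By (11), (12) and the Lipschitz conditions, this expectation is at least $\Psi-C/M$. The expected number of edges traversed is at most $C/\Delta$.

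*The control.* Start the walk at $z'=z^0+z''$, where $z''$ has law $J^\circ$. When $z^0$ has law $\omega$, the point $z'$ has law $s$. Apply the controls of the ordinary moves in order, each for time $\Delta$. Truncate at time $1$, or extend by any fixed control if the walk stops earlier.

Let $n_c$ be the number of correcting moves. Up to time $1$, the walk differs from the corresponding point of the true trajectory by at most

$$
\varrho=|z''|+\Delta n_c+M^{-2}.
$$

If the ordinary moves end at $\tau<1$, the remaining payoff is at least $-\Lambda_0(1-\tau)$. This is at least the stopping reward minus $\Lambda_0\varrho$. If they last until time $1$, truncation discards only nonpositive rewards.

In either case, the payoff is at least the sum of the ordinary and stopping rewards, minus $2\Lambda_0\varrho+\Lambda_0\Delta$. The correcting moves have already been charged $R\Delta n_c\ge2\Lambda_0\Delta n_c$. Taking expectations proves (9).

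*The running time.* Only $O(M)$ points of $G$ lie within distance $2M^{1/d-1}$ of a given vertex. Each transition therefore needs $O(M)$ kernel evaluations, and the normalizing constant of $J^\circ$ cancels. The point $z''$ is obtained by rejection sampling from the cube $|z|\le M^{1/d-1}$, with $O(M)$ expected trials. ∎

**Theorem 5.1.** *Let $r\ge1$ and suppose that (LC) satisfies (A1)–(A3).*

(i) *Its value at a given initial point can be computed within $\epsilon$ in deterministic time $\tilde O(\epsilon^{-(r+3)})$.*

(ii) *An $\epsilon$-optimal step control can be computed in expected time $\tilde O(\epsilon^{-(r+3)})$.*

(iii) *A table giving the value within $\epsilon$ at all initial points can be computed in expected time $\tilde O(\epsilon^{-(r+4)})$.*

*The outputs in (ii) and (iii) are always correct.*

*Proof.* Choose $M=\tilde O(1/\epsilon)$ so that $\Gamma/M$ is a sufficiently small multiple of $\epsilon$. The payoff of each control is Lipschitz in the initial point, so we need only consider initial points in $G$. Part (i) is Proposition 4.1 with $\omega$ a point mass.

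Let $S$ be a set of initial grid points, and let $\omega$ be uniform on $S$. Run the subroutine and sample one control from each point of $S$. Each difference $\overline{\mathcal V}(z^0)-\underline{\mathcal V}(z^0)$ is nonnegative and bounds the error of that control. Here we may replace $\|\nabla U\|_\infty$ by $\Gamma R$ in $\overline{\mathcal V}$, and compute payoffs by Riemann sums with error $O(\Delta)$.

By (7) and (9), the expected mean of the computed error bounds is at most $\epsilon/4$. Remove from $S$ the points whose bound is at most $\epsilon/2$. By Markov's inequality, at most half of $S$ remains in expectation. Repeating this takes $O(\log(2|S|))$ expected rounds and expected time $\tilde O(M^{d+2}+|S|M^4)$. The choices $|S|=1$ and $|S|=M^r$ give (ii) and (iii). ∎

**Computational Procedure for (CQFP).**

- **Step 2.1.** Set $\epsilon'=\epsilon/(4\Lambda)$, $\lambda^L=-\lambda_0$ and $\lambda^U=\lambda_0$.
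- **Step 2.2.** At $\lambda=(\lambda^L+\lambda^U)/2$, compute $\mathcal F(\lambda)$ within $\epsilon'$, using Proposition 2.1 and Theorem 5.1(i).
- **Step 2.3.** If the estimate is nonnegative, set $\lambda^L=\lambda$. Otherwise set $\lambda^U=\lambda$. If $\lambda^U-\lambda^L>\epsilon'$, go to Step 2.2.
- **Step 2.4.** Return $\lambda^L$ as the approximate value.
- **Step 2.5.** Using Proposition 2.1 and Theorem 5.1(ii), return a feasible step function $\bar x$ with $\varphi_{\lambda^L}(\bar x)\ge\mathcal F(\lambda^L)-\epsilon'$.

**Theorem 5.2.** *Assume (H1)–(H3). Steps 2.1–2.4 compute $V(\mathrm{CQFP})$ within $\epsilon$ in deterministic time $\tilde O(\epsilon^{-(r+3)})$. Step 2.5 takes expected time of the same order and always returns a feasible $\bar x$ with*

$$
0\le V(\mathrm{CQFP})-\varphi(\bar x)\le\epsilon .
$$

*Proof.* Throughout the procedure, $\mathcal F(\lambda^L)\ge-\epsilon'$ and $\mathcal F(\lambda^U)\le\epsilon'$. For feasible $x$, the number $\varphi(x)-\lambda$ is $\varphi_\lambda(x)$ divided by the denominator. By (H3),

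$$
\lambda^L-2\Lambda\epsilon'\le\varphi(\bar x)\le V(\mathrm{CQFP})\le\lambda^U+\Lambda\epsilon'.
$$

This interval contains $\lambda^L$ and has length at most $\epsilon$. There are $O(\log(1/\epsilon))$ bisection steps. ∎

The method is not confined to linear dynamics.

**Corollary 5.1.** *Consider maximizing $\int_0^1\ell_u(t,y)\,dt$ subject to $\dot y=F_u(t,y)$ on $(\mathbb R/2\mathbb Z)^r$, where $u$ takes finitely many values. Suppose that $|F_u|\le1$, that the $\ell_u$ are bounded by $\Lambda$, and that all $F_u,\ell_u$ are $\Lambda$-Lipschitz and can be evaluated as in Section 2. Then the three conclusions of Theorem 5.1 hold.*

*Proof.* Use controls $(u,v)$ with $v\in[-1,1]^r$, dynamics $\dot y=v$, and reward $\ell_u(t,y)-C|v-F_u(t,y)|$. By Gronwall's inequality, the true trajectory under $u$ differs from $y$ by at most $e^\Lambda\int|v-F_u|$. The penalty is therefore exact for $C\ge\Lambda e^\Lambda$. The sets $\{u\}\times[-1,1]^r$ serve as pieces. Reflection in $t$, subtraction of a constant, and rational multilinear interpolation of the data give (A1)–(A3). ∎

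## 6. A LOWER BOUND FOR THE EXPONENT

SETH asserts that for every $\theta>0$ there is a $k$ such that $k$-SAT with $n$ variables has no algorithm running in time $O(2^{(1-\theta)n})$. Subset Sum asks whether some of $n$ given positive integers add up to a target $S$. We use the following result of Abboud, Bringmann, Hermelin and Shabtay [1]: *under SETH, for every $\theta>0$ there is a $\theta'>0$ such that Subset Sum cannot be solved in time $O(S^{1-\theta}2^{\theta'n})$.*

**Lemma 6.1.** *For every $r\ge2$ there are fixed data $B,K,D,f$ and a constant $\Lambda$ with the following properties. We have $q=r+2$ and $\operatorname{rank}K=r$, and $D$ is constant and positive semidefinite of rank one. Put $E=0$, $h=0$, $\mu=0$, $\xi=1$ and $V_0=2r+6$.*

*Given $w_1,\dots,w_n\in\mathbb Z^{r-1}$ with $|w_j|\le W$, where $W$ is a positive integer, one can construct in polynomial time a rational piecewise linear $g$ such that (H1)–(H3) hold and:*

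(i) *if $\sum_js_jw_j=0$ for some signs $s_j=\pm1$, then $V(\mathrm{CQFP})=V_0$;*

(ii) *otherwise, $V(\mathrm{CQFP})\le V_0-1/(864n^2W)$.*

*Proof.* Divide $[0,1/2]$ into $n$ slots of length $\tau=1/(2n)$, with midpoints $t_j$. Define

$$
a(t)=\sum_j\frac{w_j}{W}\Big(\frac\tau6-|t-t_j|\Big)_+,\qquad c(t)=\Big(\frac34-t\Big)_+ .
$$

Let $b(t)=\min\{\tau/3,\operatorname{dist}(t,\tau\mathbb Z)\}$ for $t\le1/2$, and $b(t)=0$ afterwards. The integral of $a$ over slot $j$ is $\theta_0w_j$, where $\theta_0=\tau^2/(36W)$.

Take variables $x_0,\dots,x_r\in[0,2]$. Put $u=x_r-1$ and, for $0\le i<r$,

$$
y_i(t)=\int_0^tx_i,\qquad\eta_i=y_i-t,\qquad\dot\eta_i=x_i-1 .
$$

Let $\mathcal L$ consist of the zero function and the following affine functions of $(x,y)$, for $s=\pm1$ and $1\le i<r$:

$$
\pm(\dot\eta_i-sa_i)-(1-su),\qquad b-s\eta_0-(1-su),\qquad\pm\eta_i-c .
$$

Set

$$
e(t)=1-u^2+\max_{\ell\in\mathcal L}\ell\ \ge0,\qquad\Pi=\int_0^1e(t)\,dt .
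$$

*Reduction to (CQFP).* Put $Q=V_0+\sum_{i<r}y_i-\sum_{i\le r}x_i$. Introduce $x_{r+1}\ge0$ with the constraints $x_{r+1}\le Q-\ell$ for $\ell\in\mathcal L$. Every coefficient of $x$ or $y$ in $\ell$ is $0$ or $\pm1$. So $Q-\ell$ has nonnegative coefficients in $y$ and nonpositive coefficients in $x$.

Moreover, $Q\ge4\ge\ell$ whenever $x_0,\dots,x_r\in[0,2]$. The new constraints therefore do not restrict these variables, and their inhomogeneous terms are nonnegative. Together with $x_i\le2$ for $i\le r$, they have the required form, with fixed $B,K$ and a bounded 2-Lipschitz $g$. Only $r$ columns of $K$ are nonzero, and the rows arising from $0$, $b-s\eta_0-(1-su)$ and $\pm\eta_i-c$ show that its rank is $r$.

Maximize $\int_0^1(u^2-1+x_{r+1}-Q+V_0)\,dt$. Since $\int_0^1y_i=\int_0^1(1-t)x_i$, this objective equals

$$
\int_0^1\Big\{x_r^2-x_r+x_{r+1}+t\sum_{i<r}x_i\Big\}\,dt .
$$

Optimizing over $x_{r+1}$ gives $V(\mathrm{CQFP})=V_0-\inf\Pi$.

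*Part (i).* On slot $j$, choose $u=s_j$, $\eta_0=s_jb$, and $\dot\eta_i=s_ja_i$ for $i\ge1$. Then $|\eta_i|\le1/4\le c$ on $[0,1/2]$, and $\eta(1/2)=0$. Afterwards keep $\eta=0$ and $u=1$. All functions in $\mathcal L$ are then nonpositive, so $\Pi=0$.

*Part (ii).* Suppose that $\Pi<\theta_0/6=1/(864n^2W)$. Let $s(t)=\pm1$ be a sign of $u(t)$. As $1-|u|\le1-u^2$, we have

$$
|\dot\eta_i-sa_i|\le e,\qquad b-s\eta_0\le e,\qquad|\eta_i|-c\le e\qquad(1\le i<r). \tag{13}
$$

The 1-Lipschitz function $\eta_0$ has no zero in the middle third of a slot. Otherwise $|\eta_0|\le\tau/6$ on a subinterval of length $\tau/6$ on which $b=\tau/3$, and (13) would give $\Pi\ge\tau^2/36$.

Let $s_j$ be the sign of $\eta_0$ on the middle third of slot $j$. At a point of that third where $s(t)\ne s_j$, we have $e\ge\tau/3\ge2|a_i|$. Outside the middle thirds, $a=0$. Hence $|\dot\eta_i-s_ja_i|\le2e$ throughout slot $j$, and $|\dot\eta_i|\le e$ after time $1/2$. For $t\ge3/4$, it follows that

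$$
\theta_0\Big|\sum_js_jw_{ji}\Big|\le|\eta_i(t)|+2\Pi\le e(t)+2\Pi .
$$

Averaging over $[3/4,1]$ bounds the left side by $6\Pi<\theta_0$. Each of these integer sums is therefore zero. ∎

**Theorem 6.1.** *Assume SETH, let $r\ge2$, and fix the data of Lemma 6.1. Let $0<\theta<1$ and $c>0$. No deterministic algorithm computes $V(\mathrm{CQFP})$ within $\epsilon$ in time*

$$
O\big(N^c\epsilon^{-(r-1-\theta)}\big)
$$

*for all $\epsilon\in(0,1)$ and all rational piecewise linear $g$ of bit length $N$ that satisfy (H2).*

*Proof.* Take a Subset Sum instance with $n$ items, and discard those larger than the target $S$. Let $Q$ be the least integer with $Q^{r-1}>S$. Write the items and the target in base $Q$, with digit vectors $w_1,\dots,w_n$ and $(S_1,\dots,S_{r-1})$, least significant digit first.

A subset sums to $S$ exactly when its digit vectors sum to

$$
\bar w=(S_i+Qk_i-k_{i-1})_{i=1}^{r-1}
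$$

for some carries $k_1,\dots,k_{r-2}\in\{0,\dots,n\}$, where $k_0=k_{r-1}=0$. For each choice of carries, add the vector $w_{n+1}=2\bar w-\sum_{j\le n}w_j$. Some subset of the first $n$ vectors sums to $\bar w$ exactly when all $n+1$ vectors have a signed sum equal to zero.

Here $W=O(nQ)$. By Lemma 6.1, one approximation with $1/\epsilon=O(n^3Q)$ decides this question. The supposed algorithm would thus solve Subset Sum in time

$$
(n+\log S)^{O(1)}\,S^{1-\theta/(r-1)},
$$

contrary to the theorem quoted above. ∎

## 7. CONCLUSIONS

For Lipschitz data and a denominator bounded away from zero, the size of the discretization of (CQFP) can be fixed in advance without any semidefiniteness assumption. The cost is then governed by the rank $r$ of $K$. The exponent of $1/\epsilon$ is at most $r+3$ and, under SETH, at least $r-1$ in the worst case. In terms of the number $q\ge4$ of decision variables, the corresponding bounds are $q+3$ and $q-3$. One positive eigenvalue is enough for the lower bound. We have not closed the additive gap between the two exponents, and our recovery of a solution, unlike the computation of the value, uses randomness.
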